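# Sharp Conservatism Exponents of Slack-Matrix LMI Conditions for Interval Type-2 Takagi-Sugeno Large-Scale Systems with Subsystems of Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Interval type-2 fuzzy designs bring the footprint of uncertainty (FOU) into linear matrix inequalities (LMIs) through slack matrices and sub-FOUs. We determine how much this step loses for $r$ rules, constant membership bounds and LMIs of fixed order $n\ge2$. The loss is the factor by which the FOU must be shrunk, for the worst FOU and the best nominal membership. For the conditions of Asadi Jokar, Zamani, Manthouri and Sarbaz it has order exactly $r^{\alpha}$, where $\alpha=\frac12-\frac1{2n}$. No system of $R$ slack-matrix LMIs with scalar, plant-independent coefficients improves on this by more than $O(\log R)$, and a hierarchy of products of membership bounds meets that limit up to powers of $\log r$. A loss bounded by a sufficiently large constant takes $\exp\Theta(r)$ plant-independent sub-FOUs, whereas the optimal number of slack-matrix LMIs is $\exp(r^{\alpha+o(1)})$. The lower bounds are realized by stable, dissipative interconnected systems and hold for every choice of Lyapunov matrix.

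**Keywords:** type-2 fuzzy, large-scale system, footprint of uncertainty, slack matrix, conservatism, extended dissipativity.

## I. Introduction

In an interval type-2 Takagi-Sugeno model, the membership grades are known only to lie between lower and upper bounds and to sum to one. A stability or performance test must hold for all such grades. Sala and Ariño [2] used slack matrices to bring membership information into finitely many LMIs. Lam et al. [3] developed this approach for type-2 systems and divided the FOU into sub-FOUs. Asadi Jokar, Zamani, Manthouri and Sarbaz [1] carried it to large-scale systems with the extended dissipativity index of [4]. Their Remark 1 observes that more sub-FOUs relax the conditions, but does not quantify the loss or the improvement.

The closest quantitative results concern symmetric uncertainty. For a cube, the slack relaxation loses at most a factor $\vartheta(n)$ that depends only on the matrix order [5]. This constant is sharp, and $\vartheta(2)=\pi/2$ [6]. For centrally symmetric polytopes the loss is $O(n)$ [6], [7]. Constants that grow with the number of parameters are known when the matrix order is unrestricted [8]. A large-scale system usually has small subsystems, so these results suggest that the loss stays bounded however many rules are used.

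We show that it does not. The normalization of the grades can make the FOU far from symmetric, and the loss then grows like $r^{1/4}$ already for second-order subsystems. For fixed order and constant membership bounds, the contributions are these:

1. We find the exact growth exponent of the worst-case loss of the conditions in [1].
2. We prove a lower bound for every slack-matrix condition with scalar, plant-independent coefficients, and match it up to logarithmic factors.
3. We show that plant-independent subdivision into sub-FOUs is far from the best use of additional LMIs.

To our knowledge, these fixed-order results are new. The general lower bound adapts the factorization method of Yannakakis [9] and the information-theoretic analysis of unique disjointness [10]–[12], and combines them with an entropy argument of Nayak [13]. The upper bounds use averaging over the sphere as in [5], certificates of Handelman type [14], and Maurey's sampling idea [15].

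Section II defines the conditions and their loss. Section III contains the bounds, Section IV a closed-form example, and Section V the conclusion. Three lemmas are proved in the appendix.

## II. Problem Formulation

We write $\mathrm{He}(A)=A+A^T$ and $u_+=\max(u,0)$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. Consider $N$ interconnected subsystems.

***Plant rule $l$ of subsystem $i$:*** **IF** the premise variables belong to the $l$th type-2 fuzzy sets, **THEN**

$$\dot x_i=A_{il}x_i+B_{il}u_i+D_{1il}\omega_i+\sum_{i'\ne i}\bar A_{ii'l}x_{i'},\qquad z_i=C_{il}x_i+D_{2il}\omega_i. \tag{1}$$

The design in [1] uses decentralized fuzzy gains $N_{ij}X_i^{-1}$ and the Lyapunov function $\sum_i x_i^TX_i^{-1}x_i$. It assigns a symmetric matrix $\Omega_{ilj}$ to each plant rule $l$ and controller rule $j$. For stabilization this matrix is

$$\mathrm{He}(A_{il}X_i+B_{il}N_{ij})+T_i, \tag{2}$$

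where $T_i\succeq0$ accounts for the interconnections and is the same for all rules. For extended dissipativity, (2) is the leading block of $\Omega_{ilj}$.

Fix $i$ and number the pairs $(l,j)$ by $a=1,\dots,r$. With constant membership bounds, the FOU is

$$F=\Big\{h\in\mathbf R^r:\ \underline h_a\le h_a\le\overline h_a,\ \sum_a h_a=1\Big\}. \tag{3}$$

We assume throughout that $F$ has more than one point. Let $n\ge2$ be the order of the matrices $\Omega_a$. The requirement to be verified is

$$\Omega(h):=\sum_a h_a\Omega_a\prec0\quad\text{for all }h\in F. \tag{4}$$

For a single sub-FOU, conditions (9)–(11) of [1] replace (4) by

$$W_a\succ0,\quad \Omega_a+W_a+M\succ0,\quad \sum_a\big[\overline h_a(\Omega_a+M)+(\overline h_a-\underline h_a)W_a\big]-M\prec0. \tag{5}$$

These LMIs are feasible if and only if there are $E\succ0$ and $Y_a,W_a\succeq0$ such that, on the hyperplane $\sum_a h_a=1$,

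$$-\Omega(h)=E+\sum_a(\overline h_a-h_a)Y_a+\sum_a(h_a-\underline h_a)W_a. \tag{6}$$

Indeed, given (5), take $Y_a=\Omega_a+W_a+M$ and let $-E$ be the last matrix in (5). Given (6), comparison of coefficients shows that $M=Y_a-W_a-\Omega_a$ is independent of $a$. Adding a small multiple of $I$ to all $Y_a$ and $W_a$ then gives (5). We call $\overline h_a-h_a$ and $h_a-\underline h_a$ the *bound functions*.

**Definition 1.** A *slack condition of size $R$* is a system

$$E_j:=\sum_a c_{ja}\Omega_a+\sum_b c'_{jb}S_b\succeq0,\qquad j=1,\dots,R, \tag{7}$$

in any finite number of symmetric unknowns $S_b$. Some inequalities may be strict. The real scalars $c_{ja},c'_{jb}$ may depend arbitrarily on the membership data and on $n$, but not on the $\Omega_a$. The condition *accepts* $(\Omega_a)$ if (7) is feasible. It is *sound* on a set if every accepted tuple satisfies $\Omega(h)\preceq0$ on that set.

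Two families will be compared.

- A *sub-FOU condition* covers the FOU by $m$ boxes, chosen independently of the $\Omega_a$, and imposes (5) on each box. We allow $M$ to vary with the box, which can only help. If the intervals of several rules are cut separately, each combination of pieces counts as a box.
- The *product condition of degree $t$* requires, on the hyperplane $\sum_a h_a=1$,
$$-\Omega(h)=E+\sum_g g(h)W_g,\qquad E\succ0,\ W_g\succeq0, \tag{8}$$
where $g$ runs over the products of between $1$ and $t$ bound functions. Solving the scalar linear equations for the coefficients puts (8) in the form (7), with size at most $(2r+1)^t$.

As in [5], we measure the loss by shrinking the uncertainty. For a nominal membership $h^0\in F$ and $0<s\le1$, let $F_s=(1-s)h^0+sF$. This is the FOU with bounds $(1-s)h^0+s\underline h$ and $(1-s)h^0+s\overline h$.

**Definition 2.** A condition *has factor $\kappa$* for $(F,h^0)$ if it is sound on $F_{1/\kappa}$ and accepts every tuple that satisfies (4). For the two families above, the condition is to be formed for $F_{1/\kappa}$.

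A condition *misses* a plant $A_1,\dots,A_r\in\mathbf R^{n\times n}$ if $\mathrm{He}(\sum_a h_aA_a)\preceq-2I$ on all of $F$, yet it rejects $(\mathrm{He}(A_aX)+T)_a$ for every $X\succ0$ and $T\succeq0$.

A condition that misses a plant rejects, in particular, a tuple satisfying (4). The exponents in our results are

$$\alpha=\frac{n-1}{2n},\qquad\beta=\frac{n-1}{n+1},\qquad\text{so that}\quad \frac1\alpha=1+\frac1\beta=2+\frac2{n-1},\quad(1-\alpha)\beta=\alpha.$$

## III. Main Result

We first construct plants that the conditions miss. We then prove upper bounds for every FOU.

**Theorem 1.** Let $n\ge2$ and $r\ge2n$. Let $K,D$ be positive integers with $8DK^{1/\alpha}\le r$, and put $k=DK$. Let $F$ be the FOU with bounds $0\le h_a\le1/k$. For every $h^0\in F$ and $0<s\le1$, the following hold.

(a) If $s>96\,n\ln(n(R+1))/K$, every slack condition of size $R$ that is sound on $F_s$ misses some plant.

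(b) If $s>12n/K$, every sub-FOU condition for $F_s$ with at most $2^{k/2}$ boxes misses some plant.

**Proof.** *Step 1: quadratic forms.* Let $\delta=K^{-1/(n-1)}$. A maximal $\delta$-separated subset of the unit ball of $\mathbf R^{n-1}$ has at least $K$ points, since the balls of radius $\delta$ around its points cover the unit ball. Take $K$ of them and list each $D$ times, as $\zeta_1,\dots,\zeta_k$. For $\xi=(\xi',\xi_n)\in\mathbf R^n$, define symmetric matrices $Q_a$ by

$$q_a(\xi)=\xi^TQ_a\xi=\frac1D\Big(\xi_n^2-\frac4{\delta^2}|\xi'-\xi_n\zeta_a|^2\Big).$$

This form is positive only if $\xi_n\ne0$ and $|\xi'/\xi_n-\zeta_a|<\delta/2$. Thus at most $D$ of the forms are positive at any $\xi$. With $v_a$ the unit vector along $(\zeta_a,1)$, we obtain

$$\sum_{a\le k}q_a(\xi)_+\le|\xi|^2,\qquad Q_a\succeq-\frac8{D\delta^2}I,\qquad q_a(v_a)\ge\frac1{2D}. \tag{9}$$

*Step 2: the plants.* Since $k\le r/8$, we have $2k+n-1\le r$. Number the rules so that $h^0_1\le\dots\le h^0_r$. Then $\sum_{a\le k}h_a^0\le k/r$. Put

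$$\theta_a(h)=k\big(h_a-(1-s)h^0_a\big),\qquad J_b=e_be_n^T-e_ne_b^T\quad(1\le b<n).$$

For $U\subseteq\{1,\dots,k\}$ and a positive integer $L$, define

$$A(h)=-3I+\sum_{a\in U}\theta_a(h)Q_a+L\sum_{b<n}\theta_{2k+b}(h)J_b. \tag{10}$$

Let $A_a$ be the value of (10) at the $a$th vertex of the simplex. Then $A(h)=\sum_a h_aA_a$ whenever $\sum_a h_a=1$. For $h\in F$ and $|\xi|=1$, (9) gives

$$\xi^TA(h)\xi\le-3+1+\frac{k^2}r\cdot\frac8{D\delta^2}=-2+\frac{8DK^{1/\alpha}}r\le-1.$$

Hence $\mathrm{He}(A(h))\preceq-2I$ on $F$ for all $U$ and $L$.

*Step 3: the Lyapunov matrix.* Suppose that a condition sound on $F_s$ misses none of these plants. Fix $U$. For each $L$ the condition accepts $(\mathrm{He}(A_aX_L)+T_L)_a$ for some $X_L\succ0$ and $T_L\succeq0$. By homogeneity we may take $\operatorname{tr}X_L=n$.

Let $h'\in F$ have entries $1/k$ in positions $k+1,\dots,2k-1$ and $2k+b$. Soundness at $(1-s)h^0+sh'$ gives

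$$sL\,(J_bX_L-X_LJ_b)\preceq6X_L\preceq6nI.$$

The commutator is symmetric and has trace zero, so it tends to zero as $L\to\infty$. Every eigenspace of a limit point of $X_L$ is therefore invariant under all $J_b$.

If such a space contains $\xi\ne0$, choose $b$ with $(\xi_b,\xi_n)\ne0$. The vectors $J_b\xi$ and $J_b^2\xi$ span the plane of $e_b,e_n$. The space thus contains $e_n$, and hence every $J_{b'}e_n=e_{b'}$. Every limit point is consequently scalar, and $X_L\to I$.

For $p\in\{0,1\}^k$ define

$$h(p)=(1-s)h^0+\frac sk(p_1,\dots,p_k,\,1-p_1,\dots,1-p_k,\,0,\dots,0)\in F_s.$$

The matrix $A(h(p))$ does not depend on $L$, and

$$-\tfrac16\mathrm{He}\big(A(h(p))X_L\big)\longrightarrow\Phi_U(p):=I-\frac s3\sum_{a\in U}p_aQ_a. \tag{11}$$

We will pass to this limit using the following fact. For fixed nonnegative functions $\ell_j$ on a finite set, the cone of functions $\sum_j\ell_jW_j$ with $W_j\succeq0$ is closed. Indeed, a bound on the sum bounds every $W_j$ for which $\ell_j$ is not identically zero.

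*Step 4: part (a).* Lemma 1 gives functions $\ell_j(p)\ge0$, independent of $U$ and $L$, such that

$$-\mathrm{He}\big(A(h(p))X_L\big)=T_L+\sum_{j=1}^R\ell_j(p)E_j.$$

Put $\ell_0=1$. By (11), there are $W_j(U)\succeq0$ with

$$\Phi_U(p)=\sum_{j=0}^R\ell_j(p)W_j(U)\quad\text{for all }p\text{ and }U.$$

By (9), Lemma 2 applies with $\varepsilon=s/(6D)$. It yields $\ln(n(R+1))\ge Ks/(96n)$, contrary to the hypothesis of (a).

*Step 5: part (b).* One of the boxes contains at least $2^{k/2}$ of the points $h(p)$. Each coordinate of $h(p)$ depends on at most one bit of $p$, so these $p$ form a subcube. Let $U$ be its set of free bits. Then $|U|\ge k/2$.

On this subcube, each bound function of the box is a nonnegative combination of the functions $p_a$ and $1-p_a$, $a\in U$. So is the constant $1$. Apply (6) and (11) to the plants with this $U$. We obtain $Y_a,W_a\succeq0$ such that

$$\Phi_U(p)=\sum_{a\in U}\big(p_aY_a+(1-p_a)W_a\big)$$

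on the subcube. Hence $\sum_{a\in U}W_a=I$ and $W_a=Y_a+sQ_a/3$. By (9), $\operatorname{tr}W_a\ge v_a^TW_av_a\ge s/(6D)$. Summing gives $n\ge Ks/12$, contrary to the hypothesis of (b). ∎

**Remark 1.** Theorem 1(a) covers sub-FOUs, Pólya and Handelman multipliers, and any other scheme of the form (7). It does not cover coefficients tuned to the plant matrices. Nor does it cover conditions that assemble several rules into one larger block matrix, such as the sum-of-squares certificates of [16].

**Corollary 1.** Take a condition and a missed plant from Theorem 1. For $N\ge2$, let every subsystem in (1) have that plant, with

$$B_{il}=0,\quad D_{1il}=C_{il}=I,\quad D_{2il}=0,\quad\bar A_{ii'l}=\frac1{2(N-1)}I.$$

For all memberships in $F$, this system is exponentially stable and passive, with $H_\infty$ gain at most $2$ and $L_2$–$L_\infty$ gain at most $1$. Nevertheless, the condition rejects the matrices of [1], formed with one controller rule, for all design variables and performance levels.

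**Proof.** The interconnection matrix has norm $1/2$, so $V=|x|^2$ satisfies $\dot V\le-|z|^2+2z^T\omega$, with $z=x$. This gives stability and passivity. It also gives $2\dot V\le-|z|^2+4|\omega|^2$ and $\dot V\le|\omega|^2$, which are the two gain bounds.

The leading $n\times n$ blocks of a solution of (7) again solve (7). By (2), acceptance would therefore contradict the fact that the plant is missed. ∎

**Remark 2.** The leading-block argument still applies if actuated states are appended, provided that they do not drive the first $n$ states. Further controller rules do not affect part (a) either. The blocks (2) are then independent of $j$, and identifying them leaves a slack condition of the same size.

For the upper bounds we specify the nominal membership. Put $d_a=\overline h_a-\underline h_a$. In at least one of the coordinate systems $y=h-\underline h$ and $y=\overline h-h$, the FOU is

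$$\mathcal Y=\Big\{y:\ 0\le y_a\le d_a,\ \sum_a y_a=\sigma\Big\},\qquad0<\sigma\le\tfrac12\sum_a d_a.$$

The *balanced nominal* has coordinates $y_a^0=\min(d_a/2,\theta)$, with $\theta$ chosen so that $\sum_a y^0_a=\sigma$. Necessarily $\theta\ge\sigma/r$.

**Theorem 2.** Let $n\ge2$, let $F$ be any FOU (3), and let $h^0$ be its balanced nominal.

(a) Condition (5) with a single box has factor $42\,n\,r^\alpha$.

(b) For every real $\nu\ge2$, some sub-FOU condition with at most $(e(1+\nu))^{r/\nu}$ boxes has factor $22\,n\,\nu^\beta$. One matrix $M$ serves all boxes, as in [1].

(c) For every integer $t\ge1$, the product condition of degree $t$ has factor $5+60\,n^2r^\alpha\ln(5tnr)/t$.

**Proof.** Soundness is immediate from (6) and (8). Let $(\Omega_a)$ satisfy (4). We must show that it is accepted.

*Step 1: normalization.* The conditions are invariant under a common congruence, so assume $\Omega(h^0)=-I$. In the coordinates $y$ we have $\Omega=-I+\sum_a(y_a-y_a^0)Z_a$, where $Z_a=\pm\Omega_a$. Define

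$$Q_a=Z_a-\frac1\sigma\Big(I+\sum_b y^0_bZ_b\Big),\qquad q_a(\xi)=\xi^TQ_a\xi,\qquad\lambda_a=\lambda_{\max}(Q_a)_+.$$

Then $\sum_a y_a^0Q_a=-I$, and $\Omega=\sum_a y_aQ_a$ whenever $\sum_a y_a=\sigma$.

Fix a unit vector $\xi$ and put $z_a=\xi^TZ_a\xi$. By (4) and linear programming duality, there is a scalar $\mu$ such that

$$\sum_a\big[(d_a-y_a^0)(z_a-\mu)_++y_a^0(\mu-z_a)_+\big]\le1.$$

In particular $1+\sum_b y_b^0z_b\ge\sigma\mu$, so $q_a(\xi)\le z_a-\mu$. Since $d_a-y_a^0\ge d_a/2\ge y_a^0$ and $|q|=2q_+-q$, it follows that

$$\sum_a d_a\,q_a(\xi)_+\le2,\qquad\sum_a y_a^0|q_a(\xi)|\le3\qquad\text{for all }|\xi|=1. \tag{12}$$

If $h=(1-s)h^0+sh'$ and $h'$ has coordinates $y$, then

$$-\Omega(h)=(1-s)I-s\sum_a y_aQ_a. \tag{13}$$

The bound functions of $F_s$ are $sy_a$ and $s(d_a-y_a)$. By Farkas' lemma, every affine function that is nonnegative on $\mathcal Y$ agrees, on $\sum_a y_a=\sigma$, with a nonnegative combination of these functions and $1$.

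*Step 2: eigenvalue estimates.* Average (12) over the unit sphere. The first inequality of Lemma 3 gives

$$\sum_a y_a^0\|Q_a\|\le5n. \tag{14}$$

For $\nu\ge2$, put $\eta=\nu\sigma/r$ and $w_a=\min(d_a,\eta)$. Then $w_a\le\nu y_a^0$. The second inequality of Lemma 3 and Hölder's inequality give

$$\sum_a w_a\lambda_a\le\Big(2n\sum_a w_a\,\mathbb E\,q_a(\xi)_+\Big)^{1-\beta}\Big(4\sum_a w_a\|Q_a\|\Big)^\beta\le(4n)^{1-\beta}(20n\nu)^\beta\le20n\nu^\beta. \tag{15}$$

If $d_a>\eta$, then (12) gives $\lambda_a\le2/\eta$. Splitting the indices at $d_a=\eta$ and taking $\nu=2r^{1-\alpha}$, we obtain

$$\sum_a y_a\lambda_a\le20n\nu^\beta+\frac{2r}\nu\le41nr^\alpha\qquad(y\in\mathcal Y). \tag{16}$$

*Step 3: part (a).* Put $\Lambda_0=41nr^\alpha$ and $s=1/(42nr^\alpha)$. By (13),

$$-\Omega(h)=(1-s-s\Lambda_0)I+s\Big(\Lambda_0-\sum_a y_a\lambda_a\Big)I+s\sum_a y_a(\lambda_aI-Q_a).$$

The first term is positive definite. By (16) and Step 1, the identity has the form (6).

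*Step 4: part (b).* Assign $y\in\mathcal Y$ to the box with lower corner $\eta j$ and side lengths $w'_a$, where

$$j_a=\lfloor y_a/\eta\rfloor,\qquad w'_a=\min(\eta,\,d_a-\eta j_a)\le w_a.$$

Since $\sum_a j_a\le r/\nu$, at most $\binom{r+\lfloor r/\nu\rfloor}{r}\le(e(1+\nu))^{r/\nu}$ boxes occur. On one such box put $y'=y-\eta j$. Then

$$-\Omega(h)=\Big[(1-s)I-s\sum_a\eta j_aQ_a-s\sum_a w_a'\lambda_aI\Big]+s\sum_a\big[(w_a'-y_a')\lambda_aI+y_a'(\lambda_aI-Q_a)\big].$$

By (12) and (15), the first bracket is at least $(1-3s-20sn\nu^\beta)I$. This is positive definite for $s=1/(22n\nu^\beta)$, so (6) holds for the box. The two multipliers of rule $a$ differ by $Q_a$ in every box. Hence $M$ is common to all boxes.

*Step 5: part (c).* Omit the indices with $Q_a=0$ from the sums below. Put

$$\Lambda=44nr^\alpha,\qquad\mu_a=\lambda_a+\frac{\|Q_a\|}{nr},\qquad G_a=\frac{Q_a}{\mu_a},\qquad\pi_a(y)=\frac{y_a\mu_a}\Lambda.$$

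Also put $G_0=0$ and $\pi_0=1-\sum_{a\ge1}\pi_a$. Then $G_a\preceq I$ and $\|G_a\|\le nr$. On $\mathcal Y$ we have $y_a\le\min(d_a,\sigma)\le ry_a^0$. Thus (14) and (16) give $\sum_a y_a\mu_a\le41nr^\alpha+5\le\Lambda$, and all the affine functions $\pi_a$, including $\pi_0$, are nonnegative on $\mathcal Y$.

For $\mathbf a=(a_1,\dots,a_t)$, with entries $0$ allowed, let $\pi_{\mathbf a}=\prod_i\pi_{a_i}$ and $G_{\mathbf a}=\sum_iG_{a_i}$. As polynomials in $y$,

$$\sum_{\mathbf a}\pi_{\mathbf a}=1,\qquad\sum_{\mathbf a}\pi_{\mathbf a}G_{\mathbf a}=\frac t\Lambda\sum_a y_aQ_a.$$

Choose a $1/(2tnr)$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(5tnr)^n$. For $v\in\mathcal N$, define the affine function $g_v=\sum_{a\ge0}\pi_a\exp(v^TG_av)$. Since $e^u-1\le2u_+$ for $u\le1$, (12) gives

$$0\le g_v\le\Gamma:=1+4/\Lambda\quad\text{on }\mathcal Y.$$

Put $B=\ln(|\mathcal N|\Gamma^t)$ and $c_{\mathbf a}=B+\sum_{v\in\mathcal N}\exp(v^TG_{\mathbf a}v-B)$. From $e^u\ge1+u$ and $\|G_{\mathbf a}\|\le tnr$ we get

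$$c_{\mathbf a}\ge1+\max_{v\in\mathcal N}v^TG_{\mathbf a}v\ge\lambda_{\max}(G_{\mathbf a}).$$

Moreover $\sum_{\mathbf a}\pi_{\mathbf a}c_{\mathbf a}=B+e^{-B}\sum_v g_v^t$. Consequently

$$(B+1)I-\frac t\Lambda\sum_a y_aQ_a=\sum_{\mathbf a}\pi_{\mathbf a}(c_{\mathbf a}I-G_{\mathbf a})+e^{-B}\sum_{v\in\mathcal N}(\Gamma-g_v)\sum_{i=0}^{t-1}\Gamma^ig_v^{t-1-i}I. \tag{17}$$

Each term on the right is a positive semidefinite matrix times a product of at most $t$ affine functions that are nonnegative on $\mathcal Y$. By Step 1, substituting (17) into (13) gives (8) whenever $1/s>1+\Lambda(B+1)/t$. Finally,

$$1+\frac{\Lambda(B+1)}t\le5+\frac{44nr^\alpha\big(1+n\ln(5tnr)\big)}t<5+\frac{60n^2r^\alpha\ln(5tnr)}t.$$

This proves (c). ∎

To compare the two theorems, let $\kappa_{\rm sub}(m)$ be the supremum over FOUs of the infimum of the factor, taken over all nominals and all sub-FOU conditions with at most $m$ boxes. Define $\kappa_{\rm all}(R)$ in the same way for all slack conditions of size at most $R$.

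**Corollary 2.** Let $n\ge2$ and $r\ge\max(8,2n)$.

(i) If $1\le m\le2^{r^\alpha/12}$, then
$$\frac{r^\alpha}{72n}\le\kappa_{\rm sub}(m)\le42nr^\alpha.$$

(ii) If $R\ge2r+1$ and $t=\lfloor\ln R/\ln(2r+1)\rfloor$, then
$$\frac{r^\alpha}{576\,n\ln(n(R+1))}\le\kappa_{\rm all}(R)\le5+\frac{60n^2r^\alpha\ln(5tnr)}t.$$

(iii) Let $44n\le\kappa\le r^\alpha/(80n)$ and $\nu=(\kappa/(22n))^{1/\beta}$. The least $m$ with $\kappa_{\rm sub}(m)\le\kappa$ satisfies
$$\frac r{32(13n\kappa)^{1/\beta}}\le\log_2m\le\frac r\nu\log_2\big(e(1+\nu)\big).$$

**Proof.** The upper bounds are those of Theorem 2. For the lower bounds in (i) and (ii), apply Theorem 1 with $D=1$ and $K=\lfloor(r/8)^\alpha\rfloor\ge r^\alpha/6$.

For (iii), take $K=\lfloor12n\kappa\rfloor+1\le13n\kappa\le(r/8)^\alpha$ and $D=\lfloor r/(8K^{1/\alpha})\rfloor$. Then $k\ge r/(16K^{1/\beta})$. With at most $2^{k/2}$ boxes, Theorem 1(b) forces a factor of at least $K/(12n)>\kappa$. ∎

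**Remark 3.** Fix $n$ and a target factor $\kappa\ge44n$, and let $r\to\infty$. By (iii), the required number of sub-FOUs is $\exp\Theta(r)$. By (ii), the smallest slack condition has size $\exp(r^{\alpha+o(1)})$, which the product conditions attain. For $n=2$ the comparison is between $\exp\Theta(r)$ and $\exp(r^{1/4+o(1)})$.

**Remark 4.** Theorem 2 compares the LMIs with the exact test (4) at the same design variables. It does not bound the separate losses due to the quadratic Lyapunov function, the interconnection estimate, or the enclosure of the product memberships in (3). In Theorem 2, $n$ is the order of the whole LMI. This equals the state dimension for stabilization, and it also includes the performance channels for extended dissipativity.

## IV. Numerical Example

The following example can be checked by hand. Take $n=2$, $r=32$, bounds $0\le h_a\le1/2$, and $h_a^0=1/32$. Let $A_a=-1.1I+2Q_a$, where

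$$Q_1=\begin{bmatrix}1&0\\0&-3\end{bmatrix},\quad Q_2=\begin{bmatrix}-3&0\\0&1\end{bmatrix},\quad Q_3=\begin{bmatrix}-1&2\\2&-1\end{bmatrix},\quad Q_4=\begin{bmatrix}-1&-2\\-2&-1\end{bmatrix},$$

and $Q_a=0$ for $a>4$. Each vertex of $F$ averages two distinct rules, and $Q_a+Q_b\preceq I$ for $a\ne b$. Hence $\mathrm{He}(A(h))\preceq-0.2I$ on $F$.

Connect two such subsystems with $\bar A=0.05I$, $B=0$, $D_1=C=I$ and $D_2=0$. Then $V=20|x|^2$ satisfies $\dot V\le-|z|^2+400|\omega|^2$. The system is stable, with $H_\infty$ gain at most $20$, on the whole FOU.

Now shrink the FOU with $s=3/5$, so that $1/80\le h_a\le5/16$. Define

$$H_a=\frac1{80}I+\frac3{40}(Q_a+3I)\quad(a\le4),\qquad H_a=\frac1{80}I\quad(a>4).$$

These matrices satisfy

$$\tfrac1{80}I\preceq H_a\preceq\tfrac5{16}I,\qquad\sum_aH_a=I,\qquad\sum_aH_aA_a=0.$$

If (5) were feasible for $\Omega_a=\mathrm{He}(A_aX)+T$ with the shrunken bounds, we would have

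$$-\operatorname{tr}T=-\sum_a\operatorname{tr}(H_a\Omega_a)=\operatorname{tr}E+\sum_a\operatorname{tr}\big[(\tfrac5{16}I-H_a)Y_a+(H_a-\tfrac1{80}I)W_a\big]>0.$$

This is impossible for $T\succeq0$. With one sub-FOU, the conditions of [1] therefore certify neither stability nor any performance level, even on $60\%$ of the FOU. The loss about this nominal is at least $5/3$, which exceeds the bound $\pi/2$ for cubes with any number of parameters.

## V. Conclusion

For LMIs of fixed order $n$ and constant membership bounds, the slack-matrix step of [1] has a worst-case loss of order $r^{1/2-1/(2n)}$. Among slack conditions of polynomial size with scalar, plant-independent coefficients, it is optimal up to $O(\log r)$. When many more LMIs are allowed, products of membership bounds are nearly optimal, while sub-FOUs are far from optimal. It remains open whether polynomial-size conditions with larger matrix blocks can make the loss independent of the number of rules.

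## VI. Appendix

**Lemma 1** (cf. [9]). Suppose that (7) is sound on a set $\mathcal H$ and accepts at least one tuple. Then there are functions $\ell_j:\mathcal H\to[0,\infty)$, depending only on its scalar coefficients, such that $-\Omega(h)=\sum_j\ell_j(h)E_j$ for all $h\in\mathcal H$ and all matrices $\Omega_a,S_b$.

**Proof.** Let $(\Omega^*,S^*)$ solve (7), and let scalars $o_a,s_b$ satisfy its non-strict scalar version. For $\epsilon>0$, the matrices $o_aI+\epsilon\Omega_a^*$ and $s_bI+\epsilon S_b^*$ solve (7). Soundness and $\epsilon\to0$ give $\sum_a h_ao_a\le0$ for $h\in\mathcal H$. By Farkas' lemma there are $\ell_j(h)\ge0$ with $\sum_j\ell_j(h)c_{ja}=-h_a$ and $\sum_j\ell_j(h)c'_{jb}=0$. ∎

The next lemma is a matrix version of the argument in [10]–[12]. It lets each coordinate be tested in a different direction.

**Lemma 2.** Let $G_1,\dots,G_k$ be symmetric $n\times n$ matrices, and let $v_a$ be unit vectors with $v_a^TG_av_a\ge\varepsilon>0$. Suppose that $\ell_j(p)\ge0$ and $W_j(U)\succeq0$ satisfy

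$$\sum_{j=1}^R\ell_j(p)W_j(U)=I-\sum_{a\in U}p_aG_a$$

for all $p\in\{0,1\}^k$ and $U\subseteq\{1,\dots,k\}$. Then $\ln(nR)\ge k\varepsilon/(16n)$.

**Proof.** A density matrix is a positive semidefinite matrix of trace one. Its entropy $S(\rho)=-\operatorname{tr}\rho\ln\rho$ lies between $0$ and the logarithm of its order. We use Holevo's bound [17]. Let $\rho_b$ be a density matrix depending on a finite random variable $b$, and let $\Pi_o$ be orthogonal projections summing to $I$. If $\Pr(O=o\mid b)=\operatorname{tr}(\Pi_o\rho_b)$, then the mutual information satisfies

$$\mathcal I(b;O)\le S(\mathbb E\rho_b)-\mathbb E\,S(\rho_b).$$

Identify $U$ with its indicator vector $u$. Fix $c\in\{0,1\}^k$, let $b_1,\dots,b_k$ be independent uniform bits, and put $p_a=c_ab_a$ and $u_a=(1-c_a)b_a$. Since $p_au_a=0$ for all $a$,

$$\rho_b=\frac1n\operatorname{diag}\big(\ell_1(p)W_1(u),\dots,\ell_R(p)W_R(u)\big)$$

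is a density matrix of order $nR$. Let $O_i$ be the outcome for the $2R$ projections given by $v_iv_i^T$ and $I-v_iv_i^T$ in each block. Put $\rho^{(i)}=\mathbb E[\rho_b\mid b_1,\dots,b_i]$. As in [13], Holevo's bound and the independence of the bits give

$$\ln(nR)\ge\sum_i\mathbb E\big[S(\rho^{(i-1)})-S(\rho^{(i)})\big]\ge\sum_i\mathcal I(b_i;O_i\mid b_1,\dots,b_{i-1})\ge\sum_i\mathcal I(b_i;O_i). \tag{18}$$

Fix $i$ and all $c_a$ with $a\ne i$. For $\mu,\nu\in\{0,1\}$, set $(p_i,u_i)=(\mu,\nu)$ in the formula for $\rho_b$. Let $P_{\mu\nu}$ be the resulting vector of outcome weights, averaged over the other bits. The vectors $P_{00},P_{10},P_{01}$ are probability distributions, and $P_{11}$ is nonnegative.

The remaining coordinates of $p$ and those of $u$ depend on disjoint sets of bits. For the outcome $o_j$ given by $v_iv_i^T$ in block $j$, we therefore have

$$P_{\mu\nu}(o_j)=f_j(\mu)g_j(\nu),\qquad\sum_jP_{\mu\nu}(o_j)=\frac{1-\mu\nu\,v_i^TG_iv_i}n,$$

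where $f_j$ is the average of $\ell_j(p)$ and $g_j$ is the average of $v_i^TW_j(u)v_i/n$. Thus $P_{10}P_{01}=P_{00}P_{11}$ at each $o_j$. By the Cauchy–Schwarz inequality,

$$\big|\sqrt{P_{10}}-\sqrt{P_{01}}\big|^2\ge\frac2n-2\sum_j\sqrt{P_{00}(o_j)P_{11}(o_j)}\ge\frac2n\big(1-\sqrt{1-\varepsilon}\big)\ge\frac\varepsilon n.$$

The inequality $\ln x\le x-1$ shows that the relative entropy of $P$ with respect to $P'$ is at least $|\sqrt P-\sqrt{P'}|^2$. Hence, if a uniform bit selects one of two laws $P,P'$, its mutual information with the outcome is at least $\frac14|\sqrt P-\sqrt{P'}|^2$. The average of $\mathcal I(b_i;O_i)$ over $c_i\in\{0,1\}$ is therefore at least

$$\frac18\Big(\big|\sqrt{P_{00}}-\sqrt{P_{10}}\big|^2+\big|\sqrt{P_{00}}-\sqrt{P_{01}}\big|^2\Big)\ge\frac1{16}\big|\sqrt{P_{10}}-\sqrt{P_{01}}\big|^2\ge\frac\varepsilon{16n}.$$

Averaging (18) over all $c$ proves the lemma. ∎

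**Lemma 3.** Let $Q$ be symmetric of order $n\ge2$, let $\lambda=\lambda_{\max}(Q)_+$, and let $q=\xi^TQ\xi$ with $\xi$ uniform on the unit sphere. Then

$$\|Q\|\le\frac{\pi n}2\,\mathbb E|q|,\qquad\lambda\le(2n\,\mathbb Eq_+)^{1-\beta}(4\|Q\|)^\beta.$$

**Proof.** For a standard Gaussian vector $g$ we have $\mathbb E|g^TQg|=n\,\mathbb E|q|$. In an eigenbasis, $g^TQg=\pm\|Q\|g_1^2+Z$ with $Z$ independent of $g_1$. If $g_1'$ is an independent copy of $g_1$, the triangle inequality gives

$$\mathbb E|g^TQg|\ge\tfrac12\|Q\|\,\mathbb E|g_1^2-g_1'^2|=\tfrac2\pi\|Q\|.$$

For the second inequality assume $\lambda>0$. Let $v$ be a unit eigenvector for $\lambda$, and put $\varrho^2=\lambda/(4\|Q\|)$. If the component of $\xi$ orthogonal to $v$ has length at most $\varrho$, then $q\ge\lambda-2\|Q\|\varrho^2=\lambda/2$.

Let $V_n$ be the volume of the unit ball in $\mathbf R^n$. By projection, these $\xi$ occupy an area of at least $2V_{n-1}\varrho^{n-1}$. The sphere has area $nV_n\le2nV_{n-1}$. Hence

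$$\mathbb Eq_+\ge\frac\lambda{2n}\Big(\frac\lambda{4\|Q\|}\Big)^{(n-1)/2},$$

which rearranges to the claim. ∎
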